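\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\im}{\operatorname{Im}}

\title{Open-loop solution of a singular Stackelberg linear-quadratic differential game without constant rank: a sharp condition for the cheap-follower limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite horizon linear-quadratic Stackelberg differential game with smooth time-varying coefficients is studied in open-loop controls. The follower's control has the weight $\eps^2$, and for $\eps=0$ the game is singular. No order of singularity is prescribed, and the gain from the follower's control to the derivative of its penalized output may change rank. We require that, wherever this gain is rank deficient, the leader directly moves the output directions that the follower does not move, and penalizes the control directions that the follower does not penalize. Under this condition, the leader's optimal value converges, finitely or to $+\infty$, to the value of the singular game in which the follower breaks ties by least effort. This value is given by one convex quadratic program. If it is finite, the leader's optimal control and the follower's value also converge. The condition is generic when the follower has fewer controls than there are states. It is also sharp: every triple of constant matrices violating it occurs in a smooth game whose value has no limit. At a single simple turning point, an explicit index decides which player resolves the follower's indifference. An example is solved in closed form.
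\end{abstract}

\noindent\textbf{Keywords:} Stackelberg differential game, cheap control, singular game, variable rank, turning point, regularization

\section{Introduction}

This paper deals with a leader and a follower who control a linear time-varying system and minimize quadratic functionals. The follower penalizes an output $y=C(t)z$. Its control enters the dynamics through a matrix $B_{\rm v}(t)$ and enters both functionals with a small weight $\eps^2$. We ask whether this cheap control game has a limit as $\eps\to+0$, and whether the limit solves the singular game with $\eps=0$.

Passing to such a limit is a standard way to solve singular problems. It was developed for optimal control (see, e.g., \cite{OJ,SS}), for zero-sum games \cite{SGT,GK} and for Nash games \cite{GN}. In these works the singularity has a structure that does not change in time, so the state splits into slow and fast variables. The recent work \cite{GT26} on a zero-sum game admits a semi-definite cost of the fast variable, but the rank of this cost is still constant. Difficulties caused by rank changes in the related differential-algebraic equations are reviewed in \cite{ELM}.

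Stackelberg games \cite{BO} with cheap control were studied by Glizer and Turetsky, for a cheap leader in \cite{GT24} and for a cheap follower in \cite{GT}. The latter work is our starting point. It constructs a first-order asymptotic solution, assuming the unique solvability of a reduced boundary-value problem and the condition
\begin{equation}\label{old}
\det\big(B_{\rm v}^T(t)C^T(t)C(t)B_{\rm v}(t)\big)\ne0\quad\text{for all }t.
\end{equation}
The open-loop solution of the singular Stackelberg game is listed there as an open problem. Condition \eqref{old} excludes all singularities of higher order, and all games in which the follower has more controls than outputs. If $CB_{\rm v}$ is square, it also excludes the open set of games in which $\det(CB_{\rm v})$ changes sign.

Without \eqref{old}, even the existence of a limit is in doubt. The leader's value need not be monotone in $\eps$, and the follower's limiting reply need not exist, be unique, or depend continuously on the leader's control. In bilevel optimization, the same procedure is the least-norm regularization of Loridan and Morgan \cite{LM} (see also \cite{CLM}). The general arguments of that theory only bracket the regularized values between the optimistic value and the value of the least-norm selection.

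We replace \eqref{old} by a pointwise condition on both players, the assumption (A2) below. For smooth coefficients, it implies that the value of the cheap control game converges to the value of the singular game (Theorem \ref{main}). The rank of $CB_{\rm v}$ may vary arbitrarily. No weaker condition on the three matrices involved guarantees a limit (Theorem \ref{sharp}). The limit can be quite different from that under \eqref{old}: at a turning point the follower may become indifferent between many replies, and the leader may then choose among them at no cost (Theorem \ref{turn}).

The proofs use Goh's transformation \cite{Goh} (for its use in defining generalized controls see \cite{GS}), Friedrichs' mollification argument \cite{Fr}, elliptic regularization and Peetre's lemma \cite{Pe}. The main new tool is a regularity lemma valid across arbitrary changes of rank (Lemma \ref{reg}). It is applied once to the game and once to its adjoint, and it makes the construction of interior layers unnecessary.

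Section 2 formulates the two games, and Section 3 gives their solvability conditions. Section 4 analyses the follower's reply. Section 5 contains the main results, Section 6 an example, and Section 7 the conclusions.

We use the following notation.
\begin{enumerate}
\item $|\cdot|$ is the Euclidean norm or the induced matrix norm, $I$ is the identity, and $\tau_+=\max(\tau,0)$.
\item $L^2$ and $H^1$ are the Lebesgue and Sobolev spaces of vector-valued functions, on $[0,t_f]$ unless another interval is indicated. The norm and inner product of $L^2$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.
\item A dot or a prime denotes the time derivative, $T$ the transposition, and $\rightharpoonup$ weak convergence. For an operator, $*$ denotes the adjoint.
\item $(\cI v)(t)=\int_0^tv$, so that $(\cI^*g)(t)=\int_t^{t_f}g$.
\item $c$ denotes positive constants independent of the small parameters.
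\end{enumerate}

\section{Problem statement}

\subsection{Initial game formulation}

The leader's control $u(t)\in\R^r$ and the follower's control $v(t)\in\R^s$ drive the system
\begin{equation}\label{dyn}
\dot z=A(t)z+B_{\rm u}(t)u+B_{\rm v}(t)v,\quad z(0)=z_0\in\R^n,\qquad y=C(t)z\in\R^p,
\end{equation}
on $[0,t_f]$. The players minimize, respectively,
\begin{align}
J_{\rm u}(u,v)&=\frac12\int_0^{t_f}\big[z^TD_{\rm u}(t)z+|u|^2+\eps^2v^TG_{\rm u,v}(t)v\big]dt,\label{Ju}\\
J_{\rm v}(u,v)&=\frac12\int_0^{t_f}\big[|y|^2+\eps^2|v|^2+u^TG_{\rm v,u}(t)u\big]dt.\label{Jv}
\end{align}
This is the game of \cite{GT}, with the follower's state weight written as $C^TC$. For $u\in L^2$, the follower's reply $v_\eps(u)$ minimizes $J_{\rm v}(u,\cdot)$ over $L^2$. The leader's optimal control $u_\eps^*$ minimizes $J_{\rm u}(u,v_\eps(u))$. The corresponding reply, trajectory and values are denoted by $v_\eps^*$, $z_\eps^*$, $J_{\rm u}^*(\eps)$ and $J_{\rm v}^*(\eps)$.

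Introduce the matrices
\[
F=CB_{\rm v},\qquad F_{\rm u}=CB_{\rm u},\qquad Q=B_{\rm v}^TD_{\rm u}B_{\rm v}.
\]
We call a triple $(F,F_{\rm u},Q)$ \emph{compensated} if either $\rank F=\min(p,s)$, or
\begin{equation}\label{comp}
\rank(F_{\rm u},F)=p\quad\text{and}\quad Q+F^TF>0.
\end{equation}
Our assumptions are the following.

\medskip
\noindent\textbf{(A1)} The functions $A,B_{\rm u},B_{\rm v},C$ are infinitely differentiable on $[0,t_f]$. The functions $D_{\rm u},G_{\rm u,v},G_{\rm v,u}$ are continuous, symmetric and positive semi-definite.

\noindent\textbf{(A2)} The triple $(F(t),F_{\rm u}(t),Q(t))$ is compensated for every $t\in[0,t_f]$.

\begin{remark}
Condition \eqref{old} says that $\rank F\equiv s$, so it implies (A2). If $Q>0$ and $\rank F_{\rm u}\equiv p$, then (A2) holds whatever $F(t)$ is. In general, (A2) is equivalent to the validity, at each instant, of both alternatives
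\begin{gather}
\rank F=s\quad\text{or}\quad\rank(F_{\rm u},F)=p,\label{alt1}\\
\rank F=p\quad\text{or}\quad Q+F^TF>0.\label{alt2}
\end{gather}
\end{remark}

\subsection{Transformation of the game}

Let $B_1=AB_{\rm v}-\dot B_{\rm v}$ and $C_1=CA+\dot C$. Let $X$ be the Hilbert space of triples $\xi=(z_0,u,w)\in\R^n\times L^2\times L^2$, where $w(t)\in\R^s$. To each triple we assign functions $\zeta,z,y$ by
\begin{equation}\label{goh}
\dot\zeta=A\zeta+B_{\rm u}u+B_1w,\quad\zeta(0)=z_0,\qquad z=\zeta+B_{\rm v}w,\qquad y=C\zeta+Fw.
\end{equation}
If $w\in H^1$, then $z$ solves the differential equation in \eqref{dyn} with $v=\dot w$ and $z(0)=z_0+B_{\rm v}(0)w(0)$, and
\begin{equation}\label{ydot}
\dot y=C_1z+F_{\rm u}u+Fv.
\end{equation}
Thus $w=\cI v$ represents an ordinary control, and $w(0)$ is the size of an initial impulse.

Write $y=L(z_0,u)+Mw$ and put $K=M\cI$. The linear operator $L$ is compact, $M$ is bounded, and
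\begin{equation}\label{adj}
M^*y=F^Ty+B_1^T\lambda,\qquad\dot\lambda=-A^T\lambda-C^Ty,\quad\lambda(t_f)=0.
\end{equation}
Since $\cI^*$ is injective, $\ker K^*=\ker M^*$. We denote by $\Pi$ and $\Pi_0$ the orthogonal projectors onto $\ker K^*$ and $\ker K$.

\subsection{The singular game}

Already under \eqref{old}, the follower's reply for $\eps=0$ contains an initial impulse. We admit impulses in the directions orthogonal to $\ker F(0)$. Thus the follower's controls in the singular game form the space
\[
W=\{w\in H^1:\ w(0)\in\im F^T(0)\}.
\]
Given $(z_0,u)$, the follower minimizes $\|y\|$ over $W$, and among the minimizers takes one with the least effort $\|\dot w\|$. Let $\mathcal S\subset X$ be the set of all triples obtained in this way. For a subset of $X$, the argument $(z_0)$ indicates its triples with the given first component. The leader's value in the singular game is
\[
J_{\rm u}^0=\inf_{\xi\in\mathcal S(z_0)}\bar J(\xi),\qquad
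\bar J(\xi)=\frac12\big(\|D_{\rm u}^{1/2}z\|^2+\|u\|^2\big),\qquad\inf\emptyset=+\infty.
\]

\subsection{Objectives}

We aim (i) to prove that $J_{\rm u}^*(\eps)\to J_{\rm u}^0$ under (A1)--(A2), and to identify the limit of the optimal controls; (ii) to show that (A2) is sharp; (iii) to describe the limit when $\det F$ has simple zeros.

\section{Solvability conditions}

In this section and the next, (A1) is assumed throughout. Let $T_\eps=(\eps^2I+K^*K)^{-1}K^*$. By the spectral theorem, the following operators have norms at most one and converge strongly as $\eps\to+0$:
\begin{equation}\label{tik}
\eps T_\eps\to0,\qquad I-KT_\eps\to\Pi,\qquad T_\eps K\to I-\Pi_0.
\end{equation}

\begin{proposition}
For $\eps>0$, the game \eqref{dyn}--\eqref{Jv} has a unique open-loop Stackelberg solution. The reply $v=v_\eps(u)$ and its output satisfy
\begin{equation}\label{reply}
\eps^2v+K^*y=0,\qquad v=-T_\eps L(z_0,u),\qquad y=(I-KT_\eps)L(z_0,u).
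\end{equation}
\end{proposition}

\begin{proof}
The first equality is the normal equation of the follower's strictly convex problem, and it implies the other two. The reply is a continuous affine function of $u$. Hence $J_{\rm u}(u,v_\eps(u))$ is a continuous, strongly convex quadratic functional.
\end{proof}

For the singular game, consider the subspaces
\begin{gather*}
\mathcal O=\{\xi\in X:\ M^*y=0\},\qquad\mathcal R=\{\xi\in\mathcal O:\ w\in W\},\\
\mathcal N=\{\psi\in\ker K\cap H^1:\ \psi(t_f)\in\im F^T(t_f)\}.
\end{gather*}
A triple belongs to $\mathcal O$ exactly when $w$ minimizes $\|y\|$ over $L^2$. For $\psi\in\mathcal N$, let $\nu_\psi\in\im F(t_f)$ be the vector with $F^T(t_f)\nu_\psi=\psi(t_f)$. Define the bounded functional
\[
\ell_\psi(\xi)=-\nu_\psi^TC(t_f)\zeta(t_f)-\langle w,\dot\psi\rangle
\]
and the closed subspace
\[
\mathcal G=\{\xi\in\mathcal O:\ \ell_\psi(\xi)=0\ \text{ for all }\psi\in\mathcal N\}.
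\]
The \emph{limit problem} is the convex quadratic program of minimizing $\bar J$ over $\mathcal G(z_0)$. In it, the least-effort rule is imposed only along the directions in $\mathcal N$, and not along all of $\ker K$.

\begin{proposition}\label{sing}
We have $\mathcal S=\{\xi\in\mathcal R:\Pi_0\dot w=0\}$. For $\psi\in\mathcal N$ and any triple with $w\in W$,
\begin{equation}\label{parts}
\langle\dot w,\psi\rangle=\ell_\psi(\xi)+\nu_\psi^Ty(t_f).
\end{equation}
The last term vanishes on $\mathcal R$. In particular, $\mathcal S$ is a linear subspace of $\mathcal G$.
\end{proposition}

\begin{proof}
Since $W$ is dense in $L^2$, the minimizers of $\|y\|$ over $W$ are described by $M^*y=0$. They all have the same output. Hence they have the same $F(0)w(0)$, and therefore the same $w(0)$. Their derivatives form a coset of $\ker K$, which proves the first statement.

Let $\psi\in\ker K$, and let $z_\psi$ be the solution of \eqref{dyn} with $z_0=0$, $u=0$, $v=\psi$. By \eqref{ydot},
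\begin{equation}\label{ker}
F\psi=-C_1z_\psi.
\end{equation}
For $\psi\in\mathcal N$, this gives $F(0)\psi(0)=0$, so $w^T(0)\psi(0)=0$. Also $w^T(t_f)\psi(t_f)=\nu_\psi^T(y-C\zeta)(t_f)$. Integration by parts yields \eqref{parts}. On $\mathcal R$, equation \eqref{adj} gives $F^T(t_f)y(t_f)=0$, so $\nu_\psi^Ty(t_f)=0$.
\end{proof}

\section{Asymptotic analysis of the follower's reply}

We show that cheap replies approximate every triple of $\mathcal S$, that their limits are described by $\mathcal G$, and finally that $\mathcal S$ is dense in $\mathcal G$.

\subsection{The initial layer}

\begin{lemma}\label{init}
If $(z_0,u,w)\in\mathcal S$, then $\cI v_\eps(u)\to w$ in $L^2$ and $J_{\rm u}(u,v_\eps(u))\to\bar J(z_0,u,w)$.
\end{lemma}

\begin{proof}
The second statement follows from the first, because $\eps v_\eps(u)\to0$ by \eqref{tik}.

If $w(0)=0$, then $L(z_0,u)=y-K\dot w$ and $K^*y=0$. Hence $v_\eps(u)=T_\eps K\dot w\to\dot w$.

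By linearity, it remains to consider the triple $(-B_{\rm v}(0)e,0,e)$, where $e$ is a constant vector with $F^T(0)F(0)e=\sigma^2e$, $\sigma>0$. This triple has $z\equiv0$ and belongs to $\mathcal S$. Put $\omega(t)=\exp(-\sigma t/\eps)e$ and $\rho=v_\eps(0)+\dot\omega$. Then $\cI v_\eps(0)=e-\omega+\cI\rho$, so it suffices to prove that $\rho\to0$. The output of the reply is $K\rho-M\omega$, and \eqref{reply} becomes
\[
(\eps^2I+K^*K)\rho=\eps^2\dot\omega+K^*M\omega.
\]
Let $\Phi$ be the transition matrix of $A$. Then $M\omega=F(0)\omega+\eps g_\eps$, where
\[
g_\eps(t)=\eps^{-1}\big(F(t)-F(0)\big)\omega(t)+\eps^{-1}C(t)\int_0^t\Phi(t,\tau)B_1(\tau)\omega(\tau)\,d\tau
\]
converges in $L^2$ to $\sigma^{-1}C(t)\Phi(t,0)B_1(0)e$. By \eqref{adj},
\[
M^*F(0)\omega=\eps^2\ddot\omega+O\big((t+\eps)\exp(-\sigma t/\eps)\big).
\]
Applying $\cI^*$, we see that $h_\eps=\eps^2\dot\omega+K^*F(0)\omega$ has norm $O(\eps^{5/2})$. Therefore
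$\rho=(\eps^2I+K^*K)^{-1}h_\eps+\eps T_\eps g_\eps\to0$ by \eqref{tik}.
\end{proof}

\subsection{The terminal layer and weak limits}

In this subsection, $z_0$ is fixed, $\eps_k\to+0$, $v_k=v_{\eps_k}(u_k)$, and $y_k$ is the output of $\xi_k=(z_0,u_k,\cI v_k)$.

\begin{lemma}\label{term}
If $u_k\rightharpoonup u$, then $\eps_kv_k\to0$ and $y_k\to\Pi L(z_0,u)$ in $L^2$. Moreover, $\ell_\psi(\xi_k)\to0$ for every $\psi\in\mathcal N$.
\end{lemma}

\begin{proof}
The first two limits follow from \eqref{tik}, \eqref{reply} and the compactness of $L$. Since $v_k\perp\ker K$, by \eqref{parts} it remains to show that $\nu^Ty_k(t_f)\to0$ for $\nu\in\im F(t_f)$. We may take $\nu$ to be a singular vector: $F(t_f)e=\sigma\nu$ and $F^T(t_f)\nu=\sigma e$ with $\sigma>0$. We omit the index $k$.

By \eqref{reply}, $v(t_f)=0$ and $\eps^2\dot v=F^Ty+B_1^T\lambda$. Together with \eqref{ydot}, this shows that $g=\nu^Ty-\eps e^Tv$ satisfies $\dot g+\sigma g/\eps=h$, where
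\[
|h|\le c\big[|z|+|u|+(t_f-t)(|v|+|y|/\eps)+|\lambda|/\eps\big].
\]
Here $|z(t)|\le c(1+\|v\|)$ and $|\lambda(t)|\le c(t_f-t)^{1/2}$. Integrating the derivative of $tg(t)\exp(\sigma(t-t_f)/\eps)$ and using the Cauchy--Schwarz inequality, we obtain
\[
t_f|\nu^Ty(t_f)|\le\int_0^{t_f}|g+th|\exp\big(\sigma(t-t_f)/\eps\big)dt\le c\big(\eps^{1/2}+\eps\|v\|\big)\to0.\qedhere
\]
\end{proof}

Define the bounded operator $V\xi=(z_0,u,y,D_{\rm u}^{1/2}z)$ on $X$.

\begin{lemma}\label{weak}
Let \eqref{alt2} hold at every instant, and let the values $\bar J(\xi_k)$ be bounded. Then, along a subsequence, $V\xi_k\rightharpoonup V\xi$ for some $\xi\in\mathcal G(z_0)$.
\end{lemma}

\begin{proof}
Let $\mathcal V\subset X$ be the closure of the subspace of all triples with $w=\cI v$, $v\in\im K^*$. It contains every $\xi_k$. We first prove that
\begin{equation}\label{peetre}
\|\xi\|_X\le c\big(\|V\xi\|+\|Z\xi\|\big),\qquad\xi\in\mathcal V,
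\end{equation}
for some compact operator $Z$. Cover $[0,t_f]$ by finitely many closed intervals, on each of which one of the alternatives \eqref{alt2} holds throughout. If $Q+F^TF>0$ on such an interval, then \eqref{goh} gives there
\begin{equation}\label{point}
|w|\le c\big(|D_{\rm u}^{1/2}z|+|y|+|\zeta|\big),
\end{equation}
and the map $\xi\mapsto\zeta\in L^2$ is compact.

Suppose that $\rank F=p$ on the interval. By \eqref{ydot}, $K\psi=\cI(C_1z_\psi+F\psi)$ for every $\psi\in L^2$. Hence each $v\in\im K^*$ has the form
\[
v=F^T\mu+B_{\rm v}^T\pi,\qquad\dot\pi=-A^T\pi-C_1^T\mu.
\]
Substitution into \eqref{ydot} gives $\mu=(FF^T)^{-1}(\dot y-C_1z-F_{\rm u}u-FB_{\rm v}^T\pi)$. Thus $x=(z,\pi,w)$ solves a system $\dot x=\mathcal Ax+\mathcal B\dot y+\mathcal B_{\rm u}u$ with fixed smooth coefficients. The function $x-\mathcal By$ solves the system with the matrix $\mathcal A$ and a forcing bounded by $c(|y|+|u|)$. So, on this interval, $w$ is within the $L^2$ distance $c(\|y\|+\|u\|)$ of a fixed finite-dimensional space. We include the orthogonal projection of $w$ onto this space in $Z$, and \eqref{peetre} follows.

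By Peetre's lemma \cite{Pe}, an estimate \eqref{peetre} with a compact $Z$ implies that $\mathcal V_0=\mathcal V\cap\ker V$ is finite-dimensional and that $V$ is bounded below on $\mathcal V\ominus\mathcal V_0$. The sequence $V\xi_k$ is bounded, by the hypothesis and \eqref{reply}. Therefore $\xi_k=\xi_k^1+\xi_k^0$, where $\xi_k^0\in\mathcal V_0$ and, along a subsequence, $\xi_k^1\rightharpoonup\xi^1$.

Lemma \ref{term} gives $\ell_\psi(\xi_k^0)\to-\ell_\psi(\xi^1)$ for all $\psi\in\mathcal N$. The functions $\psi\mapsto\ell_\psi(\xi^0)$, $\xi^0\in\mathcal V_0$, form a finite-dimensional space, which is closed under pointwise convergence. Hence there is $\xi^0\in\mathcal V_0$ such that all $\ell_\psi$ vanish at $\xi=\xi^1+\xi^0$. We have $V\xi_k\rightharpoonup V\xi$. By Lemma \ref{term}, the output of $\xi$ lies in $\ker M^*$. Thus $\xi\in\mathcal G(z_0)$.
\end{proof}

\subsection{Regularity across changes of rank}

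In the next two lemmas, $F$ is any smooth matrix-valued function on an interval $[\alpha,\beta]$, and all spaces refer to this interval. The first lemma is a form of Friedrichs' argument \cite{Fr}.

\begin{lemma}\label{fried}
Let $w\in L^2$ and $Fw\in H^1$. Then:

\emph{(a)} $(Fw)(t)\in\im F(t)$ for every $t\in[\alpha,\beta]$;

\emph{(b)} there are $w_k\in H^1$ with $w_k(\alpha)\in\im F^T(\alpha)$ such that $w_k\to w$ in $L^2$ and $Fw_k\to Fw$ in $H^1$;

\emph{(c)} if $f\in L^2$ and $F^Tf\in H^1$, then, in the sense of distributions,
\[
(f^TFw)'=f^T(Fw)'+w^T(F^Tf)'-f^T\dot Fw.
\]
\end{lemma}

\begin{proof}
(a) If $\nu^TF(t_0)=0$, then $\nu^TFw$ is continuous and $\nu^TFw/(t-t_0)\in L^2$. Hence $\nu^TFw$ vanishes at $t_0$.

(b) By a partition of unity and reflection, it suffices to smooth a function $w$ vanishing near $\beta$. Extend it by zero, extend $F$ smoothly, and put $w_\delta(t)=\delta^{-1}\int_t^{t+\delta}w$. Then $w_\delta\to w$ and
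\[
(Fw_\delta)'=\dot Fw_\delta+\frac{(Fw)(t+\delta)-(Fw)(t)}{\delta}-\frac{F(t+\delta)-F(t)}{\delta}\,w(t+\delta)\to(Fw)'
\]
in $L^2$. To remove a component $e\in\ker F(\alpha)$ of the initial value of an approximation, subtract $\omega=(1-(t-\alpha)/\eta)_+e$. Indeed, $\|\omega\|+\|(F\omega)'\|=O(\eta^{1/2})$ as $\eta\to+0$.

(c) The identity holds for $w_k$, and all its terms converge in $L^1$.
\end{proof}

\begin{lemma}\label{reg}
Let $E$ be a smooth matrix-valued function, $x,h\in H^1$ and $w\in L^2$. Suppose that
\begin{equation}\label{pair}
y=x+Fw,\qquad F^T\dot y=Ey+h
\end{equation}
in the sense of distributions on $(\alpha,\beta)$. Then $y\in H^1$.
\end{lemma}

\begin{proof}
\emph{Step 1: the interior.} The second equation shows that $F^Ty\in H^1$. Hence, for a cutoff function $\chi$, the function $\chi y$ satisfies \eqref{pair} with $\chi x$, $\chi w$ and $\chi h+\dot\chi F^Ty$ in place of $x$, $w$ and $h$. So, in this step, we may assume that all functions are defined on $\R$ and have compact support.

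Let $R_\delta=(1-\delta^2d^2/dt^2)^{-1}$ and $y_\delta=R_\delta y$. The operators $R_\delta$ and $\delta(d/dt)R_\delta$ have norms at most one in $L^2(\R)$. The first equation in \eqref{pair} gives
\begin{equation}\label{energy}
N_\delta^2:=\|\dot y_\delta\|^2+\delta^2\|\ddot y_\delta\|^2=-\langle y,\ddot y_\delta\rangle=\langle\dot x,\dot y_\delta\rangle-\langle w,F^T\ddot y_\delta\rangle.
\end{equation}
By the second equation, $g_\delta=F^T\dot y_\delta$ satisfies
\[
g_\delta-\delta^2\ddot g_\delta=Ey_\delta+h-\delta^2\big[(E+2\dot F^T)\ddot y_\delta+\ddot F^T\dot y_\delta\big].
\]
Applying $(d/dt)R_\delta$, we get $\|\dot g_\delta\|\le c(1+N_\delta)$. The same bound holds for $F^T\ddot y_\delta=\dot g_\delta-\dot F^T\dot y_\delta$. Now \eqref{energy} yields $N_\delta^2\le c(1+N_\delta)$, so $N_\delta$ is bounded as $\delta\to+0$. Thus the original function $y$ belongs to $H^1_{\rm loc}(\alpha,\beta)$.

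\emph{Step 2: the end points.} By reflection, it suffices to treat $\beta$. Fix $t_0\in(\alpha,\beta)$, put $N(t)=1+\int_{t_0}^t|\dot y|^2$, and suppose that $N(t)\to\infty$ as $t\to\beta$.

The functions $q=Fw=y-x$ and $g=F^T\dot y=Ey+h$ belong to $H^1_{\rm loc}$. By Lemma \ref{fried}(c),
\[
(q^T\dot y)'=\dot q^T\dot y+w^T(\dot g-\dot F^T\dot y)\ge\tfrac12|\dot y|^2-c\big(|\dot x|^2+|w|^2+|y|^2+|\dot h|^2\big).
\]
The subtracted term is integrable on $(\alpha,\beta)$. Therefore
\begin{equation}\label{below}
q^T\dot y\ge N/2-c\quad\text{a.e. on }(t_0,\beta).
\end{equation}

On the other hand, $|y(t)|^2\le|y(t_0)|^2+2\|y\|N^{1/2}(t)$, so $|q|+|g|\le cN^{1/4}$. Let $P$ be the orthogonal projector onto $\im F(\beta)$. Then
\[
|(I-P)q|\le c(\beta-t)|w|,\qquad|P\dot y|\le c|F^T(\beta)\dot y|\le c|g|+c(\beta-t)|\dot y|.
\]
Since also $|q|\le c|w|$, we obtain
\[
q^T\dot y\le cN^{1/2}+c(\beta-t)|w||\dot y|.
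\]
Comparison with \eqref{below} gives $(\beta-t)^{-1}\le c|w||\dot y|/N$ for almost all $t$ near $\beta$. The right-hand side is integrable, because $w\in L^2$ and $\int|\dot y|^2/N^2=\int\dot N/N^2\le1$. The left-hand side is not. This contradiction proves the lemma.
\end{proof}

\subsection{Justification of the limit problem}

We shall use an elementary observation.

\medskip
\noindent\textbf{(O)} Let $\mathcal D$ be a dense subspace of a Hilbert space $\mathcal E$, and let $\Gamma$ be a bounded operator of finite rank on $\mathcal E$. Then every $\xi\in\mathcal E$ is a limit of elements $\xi_k\in\mathcal D$ with $\Gamma\xi_k=\Gamma\xi$.
\medskip

Indeed, $\Gamma\mathcal D=\Gamma\mathcal E$. So $\Gamma$ has a right inverse on its range with values in $\mathcal D$, and this inverse corrects any approximating sequence.

\begin{lemma}\label{dense}
Let \eqref{alt1} hold at every instant. Then $\mathcal S(z_0)$ is dense in $\mathcal G(z_0)$ for every $z_0$. In particular, these sets are empty simultaneously.
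\end{lemma}

\begin{proof}
The compact set $\Sigma=\{t:\rank F(t)<s\}$ lies in the relatively open set where $\rank(F_{\rm u},F)=p$. Choose in the latter set finitely many disjoint closed intervals $\Delta_j$ whose interiors relative to $[0,t_f]$ cover $\Sigma$. The matrix $F$ has a smooth left inverse on the closure of the rest of $[0,t_f]$.

\emph{Step 1: $\mathcal R$ is dense in $\mathcal O$.} Let $\xi\in\mathcal O$. Differentiating $F^Ty+B_1^T\lambda=0$, we get
\[
F^T\dot y=(B_1^TC^T-\dot F^T)y+(B_1^TA^T-\dot B_1^T)\lambda.
\]
Since $y=C\zeta+Fw$, Lemma \ref{reg} gives $y\in H^1$. Hence $Fw\in H^1$, and $w$ is of class $H^1$ outside the intervals $\Delta_j$. We now modify $(u,w)$ on each of these intervals without changing $y$.

Fix $\Delta_j=[\alpha,\beta]$. Let $\mathcal E$ be the Hilbert space of triples $(\zeta(\alpha),u,w)$ on $\Delta_j$ with $u,w\in L^2$ and $Fw\in H^1$, with the graph norm. By Lemma \ref{fried}(b), the subspace $\mathcal D$ defined by $w\in H^1$ and $w(\alpha)\in\im F^T(\alpha)$ is dense in $\mathcal E$.

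The operator $Y:\mathcal E\to L^2(\Delta_j)$ which assigns $\dot y$ to a triple is bounded. It has a bounded right inverse $Y^+$ with values in $\mathcal D$. Namely, by \eqref{ydot}, to obtain $\dot y=f$ one starts from $z(\alpha)=0$, $w(\alpha)=0$ and uses the feedback
\begin{equation}\label{feed}
\begin{pmatrix}u\\ \dot w\end{pmatrix}=(F_{\rm u},F)^T\big(F_{\rm u}F_{\rm u}^T+FF^T\big)^{-1}(f-C_1z).
\end{equation}
The bounded projector $I-Y^+Y$ onto $\ker Y$ maps $\mathcal D$ into itself. Hence $\mathcal D\cap\ker Y$ is dense in $\ker Y$.

Apply (O) in $\ker Y$ to $(I-Y^+Y)\xi$, with $\Gamma=(y(\alpha),\zeta(\alpha),\zeta(\beta))$, and add $Y^+Y\xi$ to the resulting sequence. This approximates the restriction of $\xi$ to $\Delta_j$ by elements of $\mathcal D$ with the same $y$, $\zeta(\alpha)$ and $\zeta(\beta)$. At an end point of $\Delta_j$ other than $0$ and $t_f$, the matrix $F$ is injective, so the value of $w$ there is also unchanged. The modified pieces therefore join into a triple with $w\in W$ and with the output $y$. This triple belongs to $\mathcal R$.

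\emph{Step 2: $\mathcal S$ is dense in $\mathcal G$.} Let a functional $\ell(\xi)=f_0^Tz_0+\langle f,u\rangle+\langle g,w\rangle$ vanish on $\mathcal S$. We must show that it vanishes on $\mathcal G$. Put $\psi=\Pi_0\cI^*g\in\ker K$. For $\xi\in\mathcal R$, the triple $\xi-(0,0,\cI\Pi_0\dot w)$ belongs to $\mathcal S$. Hence
\begin{equation}\label{onR}
\ell(\xi)=\langle\dot w,\psi\rangle,\qquad\xi\in\mathcal R.
\end{equation}
It suffices to prove that $\psi\in\mathcal N$. Indeed, then $\ell=\ell_\psi$ on $\mathcal R$ by Proposition \ref{sing}, and on $\mathcal O$ by Step 1.

By \eqref{ker}, $\psi$ is locally of class $H^1$ on $[0,t_f]\setminus\Sigma$, and
\begin{equation}\label{dual1}
F\dot\psi=-(\dot F+C_1B_{\rm v})\psi-(\dot C_1+C_1A)z_\psi
\end{equation}
in the sense of distributions. On $\Delta_j=[\alpha,\beta]$, consider the operator
\[
\Lambda(u,v)=\big(C_1z+F_{\rm u}u+Fv,\ z(\beta)\big),\qquad u,v\in L^2(\Delta_j),
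\]
where $z$ is the trajectory with $z(\alpha)=0$. If $\beta=t_f$, we omit the second component. By \eqref{feed}, the first component maps onto $L^2(\Delta_j)$. So the range of $\Lambda$ has finite codimension and is closed.

If $\Lambda(u,v)=0$, we extend $u$ and $v$ by zero to $[0,t_f]$. The triple $(0,u,\cI v)$ has zero output and thus belongs to $\mathcal R$. Therefore \eqref{onR} shows that the restriction of $(-f,\psi-\cI^*g)$ to $\Delta_j$ lies in $(\ker\Lambda)^\perp=\im\Lambda^*$. Computing $\Lambda^*$, we find $\mu\in L^2(\Delta_j)$ and $\pi\in H^1(\Delta_j)$ such that
\begin{equation}\label{dual2}
\psi=(\cI^*g+B_{\rm v}^T\pi)+F^T\mu,\qquad\dot\pi=-A^T\pi-C_1^T\mu,
\end{equation}
with $\pi(\beta)=0$ if $\beta=t_f$.

Equations \eqref{dual2} and \eqref{dual1} have the form \eqref{pair}, with $F^T$ in place of $F$. By Lemma \ref{reg}, $\psi\in H^1(\Delta_j)$. Thus $\psi\in H^1$ on $[0,t_f]$. If $t_f\in\Sigma$, then \eqref{dual2} and Lemma \ref{fried}(a) give $\psi(t_f)\in\im F^T(t_f)$. If $t_f\notin\Sigma$, this image is all of $\R^s$. Hence $\psi\in\mathcal N$.

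Finally, (O) with $\Gamma\xi=z_0$ gives the statement for a fixed initial state.
\end{proof}

\section{Main results}

\subsection{Convergence to the singular game}

\begin{theorem}\label{main}
Let (A1) and (A2) hold. Then, for every $z_0\in\R^n$,
\begin{equation}\label{limit}
\lim_{\eps\to+0}J_{\rm u}^*(\eps)=J_{\rm u}^0=\inf_{\xi\in\mathcal G(z_0)}\bar J(\xi)\in[0,+\infty].
\end{equation}
If this value is finite, then the following statements hold.

\emph{(i)} The limit problem has a minimizer $\bar\xi=(z_0,\bar u,\bar w)$. If $\bar z$ is its trajectory, then, in $L^2$,
\[
u_\eps^*\to\bar u,\qquad Cz_\eps^*\to C\bar z,\qquad D_{\rm u}^{1/2}z_\eps^*\to D_{\rm u}^{1/2}\bar z,\qquad\eps v_\eps^*\to0.
\]
Consequently, $J_{\rm v}^*(\eps)\to\frac12\big(\|C\bar z\|^2+\langle\bar u,G_{\rm v,u}\bar u\rangle\big)$.

\emph{(ii)} Suppose that $Q+F^TF>0$ for all $t$, which follows from (A2) when $p\ge s$. Then the minimizer is unique, and $\cI v_\eps^*\to\bar w$, $z_\eps^*\to\bar z$ in $L^2$.

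\emph{(iii)} For every $\eta>0$, there is a control $u$, independent of $\eps$, such that $J_{\rm u}(u,v_\eps(u))\le J_{\rm u}^*(\eps)+\eta$ for all sufficiently small $\eps$.
\end{theorem}

\begin{proof}
The second equality in \eqref{limit} follows from Lemma \ref{dense} and the continuity of $\bar J$. Lemma \ref{init} gives $\limsup J_{\rm u}^*(\eps)\le J_{\rm u}^0$.

Let $\eps_k\to+0$ be any sequence along which $J_{\rm u}^*$ is bounded, and let $\xi_k$ be the optimal triples. By Lemma \ref{weak}, a subsequence satisfies $V\xi_k\rightharpoonup V\xi$ with $\xi\in\mathcal G(z_0)$. Along it,
\begin{equation}\label{chain}
J_{\rm u}^0\le\bar J(\xi)\le\liminf\bar J(\xi_k)\le\limsup J_{\rm u}^*(\eps_k)\le J_{\rm u}^0.
\end{equation}
Since $\bar J(\xi_k)\le J_{\rm u}^*(\eps_k)$, this proves \eqref{limit}. In particular, no such sequence exists if $J_{\rm u}^0=+\infty$.

Suppose that the value is finite. By \eqref{chain}, $\xi$ is a minimizer. Moreover, the pairs $(u,D_{\rm u}^{1/2}z)$ of the triples $\xi_k$ converge weakly and their norms converge, so they converge strongly. By strict convexity, this pair is the same for all minimizers, and so is the output $\Pi L(z_0,\bar u)$. The sequence $\eps_k$ was arbitrary, and Lemma \ref{term} completes the proof of (i).

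Under the hypothesis of (ii), inequality \eqref{point} holds on $[0,t_f]$. With \eqref{goh} and Gronwall's inequality, it gives $\|\xi\|_X\le c\|V\xi\|$ on $X$. Thus (ii) follows from (i). For (iii), apply Lemma \ref{init} to a triple in $\mathcal S(z_0)$ with $\bar J<J_{\rm u}^0+\eta$.
\end{proof}

\begin{corollary}
Let $s<n$, and let $D_{\rm u}=C_{\rm u}^TC_{\rm u}$, where $C_{\rm u}$ has a fixed positive number of rows. There is an open dense set of coefficients $(B_{\rm u},B_{\rm v},C,C_{\rm u})$ in $C^\infty[0,t_f]$ for which (A2) holds and the limit \eqref{limit} is finite for every smooth $A$ and every $z_0$.
\end{corollary}

\begin{proof}
Rank deficient $a\times b$ matrices have codimension $|a-b|+1$. Consider pairs of matrices of sizes $a\times n$ and $n\times b$, where $a\ne b$ and $\min(a,b)<n$. Those with a rank deficient product form an algebraic set of codimension at least two. Indeed, the smaller factor has full rank outside such a set, and then the product is a surjective linear function of the other factor.

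For $p\ne s$, apply this to $CB_{\rm v}$. For $p=s$, apply it to $C(B_{\rm u},B_{\rm v})$ and to $(C_{\rm u}^T,C^T)^TB_{\rm v}$. Almost every constant shift moves a smooth curve off an algebraic set of codimension at least two, and also gives $F(0)$ maximal rank. These rank conditions are open, and they imply (A2).

If $p>s$, then $\rank F\equiv s$, and $M$ is bounded below by Gronwall's inequality. So $\mathcal G(z_0)=\mathcal O(z_0)\ne\emptyset$. If $p\le s$, an admissible impulse gives $y(0)=0$, and the feedback \eqref{feed} with $f=0$ keeps $y\equiv0$. Replacing $\dot w$ by $(I-\Pi_0)\dot w$, we obtain a triple in $\mathcal S(z_0)$.
\end{proof}

\subsection{Sharpness of the assumption (A2)}

An individual game may have a limit without satisfying (A2). However, no triple can be added to the compensated ones.

\begin{theorem}\label{sharp}
Let $(F,F_{\rm u},Q)$ be a triple of constant matrices, with $Q$ symmetric positive semi-definite, which is not compensated. Then there is a game satisfying (A1), with constant $B_{\rm u},B_{\rm v},C,D_{\rm u}$ producing this triple, and with an initial state for which
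\[
\liminf_{\eps\to+0}J_{\rm u}^*(\eps)<\limsup_{\eps\to+0}J_{\rm u}^*(\eps).
\]
\end{theorem}

\begin{proof}
There are unit vectors $e$ and $\nu$ with $Fe=0$ and $F^T\nu=0$, such that either $F_{\rm u}^T\nu=0$ (Case 1) or $Qe=0$ (Case 2).

Let $t_f=1$, $G_{\rm u,v}=I$ and $G_{\rm v,u}=I$. The state consists of $y\in\R^p$, $w\in\R^s$, $\kappa\in\R$ and a coordinate identically equal to one. We set $\dot w=v$, $w(0)=0$, $\kappa(0)=0$, and write $\omega=e^Tw$. The leader's state cost is $w^TQw+\kappa^2$.

Take disjoint closed intervals $\Delta_1,\Delta_2,\ldots\subset(0,\tau)$, where $\tau\le1/2$. Take smooth functions $a_j\ge0$, positive exactly in the interior of $\Delta_j$. Let $r_j=1$ for odd $j$ and $r_j=0$ for even $j$. For numbers $\theta_j>0$, put $a=\sum\theta_ja_j$ and $b=\sum\theta_jr_ja_j$. The remaining equations are
\begin{align*}
\text{Case 1:}\quad&\dot y=F_{\rm u}u+Fv+(a\omega-b)\nu,&&y(0)=0,&&\dot\kappa=\omega;\\
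\text{Case 2:}\quad&\dot y=F_{\rm u}u+Fv+a\omega\nu,&&y(0)=\nu,&&\dot\kappa=b\omega.
\end{align*}
Both games have the prescribed triple. The follower's problem splits into a scalar problem with the control $e^Tv$ and the output $\nu^Ty$, and a problem for the orthogonal components. For $u=0$, the latter has the zero solution.

Let $J_k(\eps)$ be the leader's optimal value when the sums are truncated to $j\le k$. We claim that there is $\gamma>0$, independent of $k$ and of the numbers $\theta_j$, such that
\begin{equation}\label{gap}
\limsup_{\eps\to+0}J_k(\eps)<\gamma\quad(k\text{ even}),\qquad\liminf_{\eps\to+0}J_k(\eps)>2\gamma\quad(k\text{ odd}).
\end{equation}

\emph{Case 1.} Order the intervals from left to right. The reply $\omega$ does not depend on $u$. By the last limit in \eqref{tik}, it converges in $H^1$ to the function with the least $\|\dot\omega\|$ such that $\omega(0)=0$ and $\omega=r_j$ on $\Delta_j$, $j\le k$. This function is piecewise linear, takes values in $[0,1]$, and equals $r_k$ on $[\tau,1]$. For even $k$, the control $u=0$ gives the upper bound $(|Q|\tau+\tau^2)/2$ in the limit. For odd $k$, the term $\kappa^2$ gives the lower bound $(1-\tau)^3/6$. Thus \eqref{gap} holds if $\tau$ is small.

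\emph{Case 2.} Order the intervals from right to left. We have $\nu^Ty=f+x$, where $f=1+\cI(\nu^TF_{\rm u}u)$ and $x=\cI(a\omega)$. The attainable functions $x$ vanish to the left of $\Delta_k$, and are constant on the other components of the complement of $\Delta_1\cup\dots\cup\Delta_k$. They are dense among all $L^2$ functions with these properties. Let $x_j$ be the value of $x$ on the component immediately to the right of $\Delta_j$, and let $x_{k+1}=0$. Then
\[
\kappa(t)=\sum_{j\le k}r_j(x_j-x_{j+1}),\qquad t\ge1/2.
\]
Suppose that $\eps\to+0$ along a sequence and that the leader's controls converge weakly to $u$. By Lemma \ref{term}, $-x$ tends to the orthogonal projection of the limiting $f$ onto the space just described. So $-x_j$ tends to the mean of $f$ over its component, which is a value of $f$ there. Hence $\kappa(1)$ tends to a number $\bar\kappa$ with
\[
|\bar\kappa+r_k|\le\int_0^1|\dot f|\,dt\le|F_{\rm u}|\,\|u\|.
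\]
For odd $k$, the lower limit of the leader's cost is therefore at least $\bar\kappa^2/4+\|u\|^2/2\ge(4+2|F_{\rm u}|^2)^{-1}$. This applies to a subsequence of any sequence of optimal controls with bounded cost. For even $k$, take $u=0$. Then $x\to-1$ in $L^2$ to the right of $\Delta_k$, and $r_k=0$. So $\kappa\to0$ in $L^2$, while $w^TQw=0$ and $\eps v\to0$. Hence $J_k(\eps)\to0$, which proves \eqref{gap}.

We now choose $\theta_k$ and $\eps_k$ by induction. Given $\theta_1,\dots,\theta_k$, take $\eps_k<1/k$ with $J_k(\eps_k)<\gamma$ if $k$ is even, and $J_k(\eps_k)>2\gamma$ if $k$ is odd. For a fixed $\eps$, the operators in \eqref{reply}, and hence the leader's value, depend continuously on $A$ in the uniform norm. So this strict inequality persists in the untruncated game if all subsequent $\theta_j$ are sufficiently small. We also require $\|\theta_ja_j\|_{C^j}\le2^{-j}$, which makes $a$ and $b$ smooth. The resulting game has $\liminf J_{\rm u}^*\le\gamma$ and $\limsup J_{\rm u}^*\ge2\gamma$.
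\end{proof}

\subsection{Simple turning points}

Let $p=s$, and let the zeros $t_1<\dots<t_N$ of $\det F$ be simple and lie in $(0,t_f)$. The kernels of $F(t_j)$ and $F^T(t_j)$ are then spanned by single vectors $e_j$ and $\nu_j$, and $\nu_j^T\dot F(t_j)e_j\ne0$. We define the \emph{index} of the turning point $t_j$ by
\[
m_j=-\frac{\nu_j^TC(t_j)B_1(t_j)e_j}{\nu_j^T\dot F(t_j)e_j}.
\]

\begin{theorem}\label{turn}
In this situation, under (A1),
\[
\dim\ker M\le\#\{j:m_j>1/2\},\qquad\dim\mathcal N\le\#\{j:m_j>5/2\},
\]
with equalities if $N=1$. In particular, if (A2) holds and all $m_j\le5/2$, then $J_{\rm u}^*(\eps)$ tends to the optimistic value $\inf_{\mathcal O(z_0)}\bar J$.
\end{theorem}

\begin{proof}
Let $w\in\ker M$. Away from the turning points, $w=-F^{-1}C\zeta$ and $\dot\zeta=(A-B_1F^{-1}C)\zeta$. Hence $w=0$ on $[0,t_1)$. Suppose that $w=0$ on $[0,t_j)$. Use $\tau=t-t_j$ as the independent variable and omit the index $j$. Since $\zeta\in H^1$, we have $\zeta=o(\tau^{1/2})$ as $\tau\to+0$.

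The function $\tau F^{-1}$ is smooth near $\tau=0$, where it equals $e\nu^T/(\nu^T\dot Fe)$. Therefore
\begin{equation}\label{fuchs}
\dot\zeta=\big(R/\tau+H(\tau)\big)\zeta,\qquad R=-\left.\frac{B_1e\nu^TC}{\nu^T\dot Fe}\right|_{\tau=0},\qquad R^2=mR,
\end{equation}
with a smooth $H$. Equivalently, $(\tau^{-R}\zeta)'=\tau^{-R}H\zeta$. Below, $\tau_0>0$ is small and suprema are taken over $[0,\tau_0]$.

If $m\le1/2$, then $|\theta^{-R}|\le c\theta^{-1/2}$ for $0<\theta\le1$. Hence $\zeta(\tau)=\tau\int_0^1\theta^{-R}(H\zeta)(\theta\tau)\,d\theta$. This gives $\sup|\zeta|\le c\tau_0\sup|\zeta|$, so $\zeta=0$.

If $m>1/2$, then $P=R/m$ is a projector of rank one. Suppose that $P\zeta(\tau_0)=0$. Then
\[
(I-P)\zeta(\tau)=\int_0^\tau(I-P)H\zeta\,d\sigma,\qquad P\zeta(\tau)=-\int_\tau^{\tau_0}(\tau/\sigma)^mPH\zeta\,d\sigma,
\]
and again $\zeta=0$. So the solutions of \eqref{fuchs} vanishing at $\tau=0$ form a space of dimension at most one. A nonzero solution is $\zeta=\tau^m\rho$, where
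\[
\rho(\tau)=B_1(t_j)e+\tau\int_0^1\big(P+\theta^m(I-P)\big)(H\rho)(\theta\tau)\,d\theta.
\]
This equation is solvable by contraction in $C^2[0,\tau_0]$ with the norm $\sum_{i\le2}\tau_0^i\sup|\rho^{(i)}|$. The corresponding control is
\[
w=\tau_+^{m-1}\varphi(\tau),\qquad\varphi\in C^2,\quad\varphi(0)=me\ne0,
\]
and it is zero for $\tau<0$. Near $t_j$, it belongs to $L^2$, and its derivative belongs to $H^1$ if and only if $m>5/2$.

Since $F(t_f)$ is invertible, $\mathcal N=\{\dot w:\ w\in\ker M,\ \dot w\in H^1\}$. Filtering $\ker M$ and $\mathcal N$ by the subspaces of functions vanishing on $[0,t_j)$ gives both inequalities. If $N=1$, the local solution extends smoothly to $t_f$, which gives the equalities. If all $m_j\le5/2$, then $\mathcal G=\mathcal O$, and Theorem \ref{main} applies.
\end{proof}

\begin{remark}
Under (A2), a single turning point has three regimes. For $m\le1/2$, the follower has at most one best reply $w\in L^2$. For $m>1/2$, its best replies, when they exist, form a line with a direction $w_*$. If $m\le5/2$, the limit problem lets the leader choose any point of this line. If $m>5/2$, the follower makes the choice: the single constraint, given by $\psi=\dot w_*$, selects exactly one point, because $\ell_\psi(0,0,w_*)=\|\dot w_*\|^2>0$.
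\end{remark}

\section{Example}

\subsection{Model description}

The following model is suggested by the supply chain in \cite{GT}. A retailer (the follower) promotes its brand at the rate $v$, with the accumulated promotion $z_1$ and the badwill $z_2$. The direct effect of promotion changes sign in the middle of the season. The manufacturer (the leader) prefers the level $z_1=1$. With $t_f=2$ and $\tau=t-1$, let
\begin{gather*}
\dot z_1=v,\qquad\dot z_2=-z_1+u+\tau v,\qquad z_1(0)=z_2(0)=0,\\
J_{\rm u}=\frac12\int_0^2\big[4(z_1-1)^2+u^2+\eps^2v^2\big]dt,\qquad J_{\rm v}=\frac12\int_0^2\big[z_2^2+\eps^2v^2+u^2\big]dt.
\end{gather*}
After adding a state coordinate equal to one, this game has the form \eqref{dyn}--\eqref{Jv}. Here $F=\tau$, $F_{\rm u}=1$ and $Q=4$. So \eqref{old} fails and (A2) holds. There is one turning point, of index $m=2$, and therefore $\mathcal G=\mathcal O$.

\subsection{Solution of the limit problem}

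We have $w=z_1$, $y=\zeta_2+\tau w$ and $\dot\zeta_2=u-2w$. The equation $M^*y=0$ reads $\tau\dot\lambda_2+2\lambda_2=0$, where $\dot\lambda_2=-y$. Its only continuous solution is zero. Hence $\mathcal O(z_0)$ is described by
\[
\tau w\in H^1,\qquad w|_{t=0}=0,\qquad u=2w-(\tau w)'.
\]
The minimizer and the minimum are
\[
\bar w=\tfrac23(1+\tau|\tau|),\qquad\bar u=\tfrac23(1-\tau|\tau|),\qquad\bar J=\tfrac43.
\]
Indeed, this pair is feasible. The first variation of $\bar J$ vanishes after integration by parts, because $4(\bar w-1)+2\bar u+\tau\bar u'=0$ and $\bar u|_{t=2}=0$. Consequently, a feasible increment $(u,w)$ increases the cost by exactly $2\|w\|^2+\frac12\|u\|^2$. By Theorem \ref{main},
\[
J_{\rm u}^*(\eps)\to\tfrac43,\qquad u_\eps^*\to\bar u\ \text{ in }L^2.
\]

\subsection{Comparison with the case of constant rank}

Under \eqref{old}, the proof of Lemma \ref{dense} shows that $\mathcal S=\mathcal G$. So the leader may simply announce the limit control, in agreement with \cite{GT}. In the present example this fails.

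The space $\ker M$ is spanned by $\tau_+$, so the least-effort rule is $w|_{t=2}=w|_{t=1}$. The follower's reply to $\bar u$ is therefore $\bar w-\frac23\tau_+$, and Lemma \ref{init} gives
\[
\lim_{\eps\to+0}J_{\rm u}(\bar u,v_\eps(\bar u))=\tfrac43+\tfrac8{27}.
\]
Thus the strong limit of the optimal controls is not asymptotically optimal.

An arbitrarily short pulse removes this loss. For $0<\delta\le1$, let $u_\delta=\bar u+\frac23$ for $|\tau|<\delta$, and $u_\delta=\bar u$ otherwise. The function $w_\delta=\bar w+\frac23(1-|\tau|/\delta)_+$ is feasible with $u_\delta$ and satisfies the least-effort rule. Hence
\[
\lim_{\eps\to+0}J_{\rm u}(u_\delta,v_\eps(u_\delta))=\tfrac43+\tfrac{28}{27}\,\delta.
\]
The pulse changes the follower's behaviour during the whole second half of the season. The controls $u_\delta$, $\delta\to+0$, form a minimizing family for the singular game, whose value is not attained.

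\section{Conclusions}

For smooth coefficients satisfying (A2), the cheap control game solves the open-loop Stackelberg game with a singular follower, without any assumption of constant rank or of a fixed order of singularity. The common value is given by a convex quadratic program. The assumption (A2) is the weakest pointwise condition on $(CB_{\rm v},CB_{\rm u},B_{\rm v}^TD_{\rm u}B_{\rm v})$ that guarantees a limit in all such games. At a single simple turning point, the indices $1/2$ and $5/2$ separate the cases of a unique reply, a reply chosen by the leader, and a reply chosen by the follower.

In contrast with the expansions obtained in \cite{GT} under \eqref{old}, our results give no rate of convergence. The rate at a simple turning point, and the feedback solution of the same game, are not addressed here.

\begin{thebibliography}{99}

\bibitem{OJ} R.E. O'Malley, A. Jameson, Singular perturbations and singular arcs, Parts I and II, IEEE Trans. Automat. Control 20 (1975), 218--226; 22 (1977), 328--337.

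\bibitem{SS} A. Saberi, P. Sannuti, Cheap and singular controls for linear quadratic regulators, IEEE Trans. Automat. Control 32 (1987), 208--219.

\bibitem{SGT} J. Shinar, V.Y. Glizer, V. Turetsky, Solution of a singular zero-sum linear-quadratic differential game by regularization, Int. Game Theory Rev. 16 (2014), 1440007.

\bibitem{GK} V.Y. Glizer, O. Kelis, Singular Linear-Quadratic Zero-Sum Differential Games and $H_\infty$ Control Problems: Regularization Approach, Birkh\"auser, 2022.

\bibitem{GN} V.Y. Glizer, Nash equilibrium sequence in a singular two-person linear-quadratic differential game, Axioms 10 (2021), 132.

\bibitem{GT26} V.Y. Glizer, V. Turetsky, Asymptotic solution of a cheap control game with slow and fast state variables, arXiv:2604.25236 (2026).

\bibitem{ELM} D. Est\'evez Schwarz, R. Lamour, R. M\"arz, The common ground of DAE approaches. An overview of diverse DAE frameworks emphasizing their commonalities, arXiv:2412.15866 (2024).

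\bibitem{BO} T. Ba\c{s}ar, G.J. Olsder, Dynamic Noncooperative Game Theory, 2nd ed., SIAM, 1999.

\bibitem{GT24} V.Y. Glizer, V. Turetsky, One class of Stackelberg linear-quadratic differential games with cheap control of a leader: asymptotic analysis of an open-loop solution, Axioms 13 (2024).

\bibitem{GT} V.Y. Glizer, V. Turetsky, Suboptimal open-loop solution of a Stackelberg linear-quadratic differential game with cheap control of a follower: analytical/numerical study, arXiv:2512.09476 (2025).

\bibitem{LM} P. Loridan, J. Morgan, Least-norm regularization for weak two-level optimization problems, in: Optimization, Optimal Control and Partial Differential Equations, Birkh\"auser, 1992, 307--318.

\bibitem{CLM} F. Caruso, M.B. Lignola, J. Morgan, Regularization and approximation methods in Stackelberg games and bilevel optimization, CSEF Working Paper 541 (2019, revised 2020).

\bibitem{Goh} B.S. Goh, The second variation for the singular Bolza problem, SIAM J. Control 4 (1966), 309--325.

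\bibitem{GS} M. Guerra, A. Sarychev, Measuring singularity of generalized minimizers for control-affine problems, arXiv:0809.2363 (2008).

\bibitem{Fr} K.O. Friedrichs, The identity of weak and strong extensions of differential operators, Trans. Amer. Math. Soc. 55 (1944), 132--151.

\bibitem{Pe} J. Peetre, Another approach to elliptic boundary problems, Comm. Pure Appl. Math. 14 (1961), 711--731.

\end{thebibliography}

\end{document}
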